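\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\bk}{\mathbf k}\newcommand{\bl}{\mathbf l}
\newcommand{\bi}{\mathbf i}\newcommand{\bj}{\mathbf j}
\newcommand{\bn}{\mathbf n}\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}\newcommand{\be}{\mathbf e}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\ind}{\mathbb I}
\newcommand{\conc}{\operatorname{conc}}

\begin{document}
\title{\bf Almost sure convergence for the maximum of random fields
without logarithmic weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} For independent random fields and a class of nonstationary
normal fields in dimension $d\ge2$, with the usual type of levels, the almost
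sure limit theorem for the maximum holds with the plain arithmetic mean over
the rectangles $[\mathbf 1,\bk]$ of volume at most $N$. This follows from a
covering criterion for weights and index regions, which is also necessary under
two regularity conditions. For i.i.d.\ fields in the plane, the rectangles of
area exactly $N$ already suffice when the number of divisors of $N$, divided by
Hooley's function $\Delta(N)$, grows faster than $\log\log N\,\log\log\log N$.
This holds on a set of density one, and the order of growth is best possible.
\end{quote}

\section{Introduction}

Almost sure versions of weak limit theorems go back to Brosamler (1988) and
Schatte (1988). For the partial maxima $M_k$ of an i.i.d.\ sequence, Fahrner and
Stadtm\"uller (1998) and Cheng, Peng and Qi (1998) proved that weak convergence
of $(M_k-b_k)/a_k$ to an extreme value distribution $G$ implies
$$
\frac1{\log n}\sum_{k=1}^n\frac1k\,\ind\{M_k\le a_kx+b_k\}\to G(x)\quad a.s.
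$$
With arithmetic means the statement is false. Weights between $1/k$ and $1$ were
studied by Berkes and Cs\'aki (2001) and H\"ormann (2007a), and the critical
range for partial sums by H\"ormann (2007b). For maxima, regular weights $w_n$
with partial sums $W_n$ are known to be admissible if
\begin{equation}\label{hor}
nw_n=O\big(W_n/(\log W_n)^{\rho}\big)\quad\text{for some }\rho>0;
\end{equation}
see Peng, Li and Nadarajah (2009).

We consider a random field $\bX=\{X_\bi\}_{\bi\in\mathbb Z_+^d}$, where
$\mathbb Z_+=\{1,2,\dots\}$. Inequalities between indices are coordinatewise,
and $|\bk|=k_1\cdots k_d$ is the volume of the rectangle
$\mathbf R_\bk=\{\bi:\bi\le\bk\}$. Given levels $u_{\bk,\bi}$, put
$$
p_{\bk,\bi}=P(X_\bi>u_{\bk,\bi}),\qquad
I_\bk=\ind\{X_\bi\le u_{\bk,\bi}\text{ for all }\bi\le\bk\}.
$$
For $d=2$ and $\sum_{\bi\le\bk}p_{\bk,\bi}\to\tau$, the relation
\begin{equation}\label{PT}
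\lim_{n_1,n_2\to\infty}\frac1{\log n_1\log n_2}
\sum_{\bk\le\bn}\frac{I_\bk}{k_1k_2}=e^{-\tau}\quad a.s.
\end{equation}
is the subject of Choi (2010) for stationary normal fields, of Tan and Wang
(2014) for nonstationary normal fields, and of Pereira and Tan (2015) under
mixing conditions.

In (\ref{PT}) the one-dimensional weight is used once for each coordinate. But
a rectangle has a shape as well as a size, and rectangles of equal size and very
different shapes hardly overlap. This suggests a question with no counterpart
for sequences: \emph{can averaging over shapes replace the logarithmic weights,
or even replace averaging over sizes altogether?} To our knowledge it has not
been considered. We answer both parts affirmatively and find how many shapes are
needed. The two thresholds turn out to be different.

Our condition on the levels is
\begin{equation}\label{lev}
|\bk|\max_{\bi\le\bk}p_{\bk,\bi}\le C_0,\qquad
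\sum_{\bi\le\bk}p_{\bk,\bi}\to\tau\in(0,\infty)\quad\text{as }|\bk|\to\infty .
\end{equation}
It is that of Pereira and Tan (2015), except that $\tau>0$ and the limit is also
required along thin rectangles. Our averages are indexed by one parameter $N$,
in contrast with the double limit in (\ref{PT}).

Section 2 states the results for independent and $m$-dependent fields. Section 3
treats normal fields, including those of the two last papers cited above. The
proofs are in the appendices.

\section{Main results}

We write $a\ll b$ for $a=O(b)$ and $\sharp$ for cardinality. Let $w_\bk\ge0$ be
weights and $D_1\subset D_2\subset\cdots$ finite subsets of $\mathbb Z_+^d$ with
$0<W_N:=w(D_N)\to\infty$, where $w(D)=\sum_{\bk\in D}w_\bk$. Put $W_0=0$ and
$$
\mu_N=\frac{w(\,\cdot\cap D_N)}{W_N},\qquad
A_N=\sum_\bk\mu_N(\bk)I_\bk,\qquad \delta_N=1-\frac{W_{N-1}}{W_N}.
$$

\begin{definition}
For $\bb\in\{0,1,\dots\}^d$ and $h\in\mathbb Z_+$, the set
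$$Q(\bb,h)=\{\bk:\ 2^{b_s}\le k_s<2^{b_s+h},\ s=1,\dots,d\}$$
is a box of width $h$. Boxes of width $1$ are called cells, and $\widehat D$ is
the union of the cells that meet $D$. For a finitely supported probability
measure $\mu$ and $0<\epsilon<1$, let $H_\mu(\epsilon)$ be the least sum of
widths of a family of boxes whose union has $\mu$-mass at least $\epsilon$. The
weights and regions satisfy condition $(C)$ if
$$
\sum_N\delta_N\exp\{-H_{\mu_N}(\epsilon)\}<\infty
\quad\text{for every }\epsilon\in(0,1).
$$
\end{definition}

A box is charged its width $h$, although it contains $h^d$ cells. The reason is
that a single large observation, of probability $e^{-O(h)}$, makes $I_\bk$ vanish
on the whole box.

A field is $m$-dependent if its restrictions to any two sets at sup-distance
greater than $m$ are independent.

\begin{theorem}\label{T1}
Assume (\ref{lev}).

(a) Let $\bX$ be $m$-dependent and let $EI_\bk\to\gamma$ as $|\bk|\to\infty$
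(for independent fields this holds with $\gamma=e^{-\tau}$). If $(C)$ holds, then
$A_N\to\gamma$ a.s.

(b) Let the $X_\bi$ be independent, and assume
\begin{equation}\label{reg}
\liminf_{|\bk|\to\infty}|\bk|\min_{\bi\le\bk}p_{\bk,\bi}>0,\qquad
w(\widehat D_N)\ll w(D_N).
\end{equation}
If $(C)$ fails, then $\liminf A_N<e^{-\tau}$ a.s.
\end{theorem}

Call $D$ a lower set if $\mathbf R_\bk\subset D$ whenever $\bk\in D$.

\begin{corollary}\label{C1}
Let $d\ge2$ and $w\equiv1$. Let the $X_\bi$ be independent and assume (\ref{lev}).

(a) If the $D_N$ are lower sets and
$$
\frac{\sharp D_N}{(\log\log\sharp D_N)^{d-1}\max_{\bk\in D_N}|\bk|}\to\infty,
$$
then $A_N\to e^{-\tau}$ a.s. In particular,
$$
\frac1{\sharp\{\bk:|\bk|\le N\}}\sum_{|\bk|\le N}I_\bk\to e^{-\tau}\quad a.s.
$$

(b) Assume also the first part of (\ref{reg}). For large $N$ let
$$D_N=\{\bk:\ |\bk|\le N,\ \max_sk_s\le a_NN^{1/d}\},$$
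where $a_N$ is nondecreasing and $2\le a_N\le N^{1/d^2}$. Then $A_N\to e^{-\tau}$
a.s.\ if and only if $\log a_N/\log\log N\to\infty$.
\end{corollary}

We now fix the sample size and the level, and average over shapes only. Let
$d=2$ and $M_\bk=\max_{\bi\le\bk}X_\bi$. Let $\sigma_0(N)$ be the number of
divisors of $N$, and let $\Delta(N)=\max_{y>0}\sharp\{a:\ a\mid N,\ y<a\le ey\}$
be the function of Hooley (1979). For $N\ge16$ put
$$
B_N=\frac1{\sigma_0(N)}\sum_{k_1k_2=N}\ind\{M_\bk\le u_N\},\qquad
\Psi(N)=\frac{\sigma_0(N)}{\Delta(N)\,\log\log N\,\log\log\log N}.
$$

\begin{theorem}\label{T2}
Let $\bX$ be an i.i.d.\ field on $\mathbb Z_+^2$, and let
$NP(X_{\mathbf 1}>u_N)\to\tau\in(0,\infty)$.

(a) Almost surely, $B_N\to e^{-\tau}$ simultaneously along all sequences of
integers on which $\Psi(N)\to\infty$.

(b) There is $K(\tau)>0$, with $K(\tau)\to\infty$ as $\tau\to\infty$, such that
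almost surely $B_N=0$ for infinitely many $N$ with $\Psi(N)\ge K(\tau)$.
\end{theorem}

Thus no fixed lower bound on $\Psi$ gives (a) for all $\tau$. In the plane,
Corollary \ref{C1} asks for many more than $\log\log N$ essentially different
shapes. The extra factor $\log\log\log N$ in Theorem \ref{T2} arises because the
prime factors of $N$ can be chosen to fit the realization of the field.

On a set of integers of density one we have $\sigma_0(N)\ge(\log N)^{1/2}$, by
Hardy and Ramanujan (1917), and $\Delta(N)\le(\log\log N)^2$, by Maier and
Tenenbaum (1985). This gives the following consequence.

\begin{corollary}\label{C2}
There is a nonrandom set $\mathcal N\subset\mathbb Z_+$ of density one such that,
under the assumptions of Theorem \ref{T2}, $B_N\to e^{-\tau}$ a.s.\ as
$N\to\infty$ in $\mathcal N$.
\end{corollary}

For comparison with earlier work, take $d=1$ and $D_N=\{1,\dots,N\}$. Under
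(\ref{hor}) every cell has $\mu_N$-mass $\ll(\log W_N)^{-\rho}$. Hence
$H_{\mu_N}(\epsilon)\gg\epsilon(\log W_N)^\rho$, and $(C)$ holds.

\section{Normal random fields}

Let $\bX$ be a standardized normal field, not necessarily stationary, with
covariances $r_{\bi,\bj}$. Write $\overline\Phi=1-\Phi$ for the standard normal
tail.

\begin{definition}
The field satisfies condition $(G)$ if $\sup_{\bi\ne\bj}|r_{\bi,\bj}|<1$, if
$r_{\bi,\bj}\to0$ uniformly as $\max_s|i_s-j_s|\to\infty$, and if for some
$\epsilon_0\in(0,1)$
$$
\sup_\bi\ \sharp\{\bj:\ |\bj|\le n,\ |r_{\bi,\bj}|>(\log n)^{-1-\epsilon_0}\}
\ll n^{1-\epsilon_0}.
$$
\end{definition}

\begin{theorem}\label{T3}
Let $\bX$ satisfy $(G)$.

(a) Assume (\ref{lev}) and $w_\bk\ll|\bk|^{C}$ for some $C>0$. If $(C)$ holds,
then $A_N\to e^{-\tau}$ a.s. If (\ref{reg}) holds and $(C)$ fails, then
$\liminf A_N<e^{-\tau}$ a.s. In particular, Corollary \ref{C1} remains true with
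$(G)$ in place of independence.

(b) If $d=2$ and $N\overline\Phi(u_N)\to\tau\in(0,\infty)$, then the conclusions
of Theorem \ref{T2}(a) and Corollary \ref{C2} hold.
\end{theorem}

\begin{ex}\rm
The conditions of Tan and Wang (2014) are $\sup_{\bi\ne\bj}|r_{\bi,\bj}|<1$ and
$|r_{\bi,\bj}|\ll(\log(1+v))^{-1-\epsilon}$, where $v=\prod_s\max(1,|i_s-j_s|)$.
They imply $(G)$ with any $\epsilon_0<\min(\epsilon,1)$. Indeed, the indices
$\bj$ counted in $(G)$ have $v\le n^{o(1)}$, so there are $n^{o(1)}$ of them.
\end{ex}

\begin{ex}\rm
Let $\bX$ be stationary, with covariance $r_\bi$ vanishing at infinity (so that
$\sup_{\bi\neq\mathbf 0}|r_\bi|<1$) and
$\sum_{-\bn\le\bi\le\bn}r_\bi^2\ll|\bn|^{1-c}$ for some $c\in(0,1)$. This covers
the Cantor-type Example 3.1 of Pereira and Tan (2015), by the estimates in their
Appendix B. The nonnegative function $r^2$ is the covariance of a stationary
field $\zeta$. For any translate $S$ of $\mathbf R_\bn$, the Cauchy--Schwarz
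inequality gives
$$
|\bn|\sum_{\bi\in S}r_\bi^2\le
Cov\Big(\sum_{\bi\in\mathbf R_\bn}\zeta_\bi,\sum_{\bj\in S+\mathbf R_\bn}\zeta_\bj\Big)
\ll|\bn|^{2-c}.
$$
Summing over cells, $\sum_{|\bj|\le n}r_{\bj-\bi}^2\ll n^{1-c}(\log n)^d$
uniformly in $\bi$. So $(G)$ holds with any $\epsilon_0<c$.
\end{ex}

\appendix
\section*{Appendix A: Proofs for Section 2}
\refstepcounter{section}

We identify the cell $Q(\bc,1)$ with $\bc$, write $\bc(\bk)$ for the cell of
$\bk$, and put $\|\bc\|=c_1+\dots+c_d$. The cell $\bc$ has $2^{\|\bc\|}$ points,
and $2^{\|\bb\|}\le|\bk|<2^{\|\bb\|+dh}$ on $Q(\bb,h)$. Let $\bb^-$ have
coordinates $\max(b_s-1,0)$. Then $\bi\le\bk$ for all $\bi$ in the cell $\bb^-$
and all $\bk\in Q(\bb,h)$. We abbreviate $\mu(I)=\sum_\bk\mu(\bk)I_\bk$.

Changing finitely many $I_\bk$ does not affect the limit points of $A_N$. Also
\begin{equation}\label{slow}
|A_N-A_n|\le1-W_n/W_N\qquad(n\le N).
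\end{equation}
For independent fields, the quantile transformation allows us to assume that
$\{X_\bi>u_{\bk,\bi}\}=\{U_\bi<p_{\bk,\bi}\}$, with $U_\bi$ independent and
uniform on $(0,1)$.

\begin{lem}\label{L1}
For $\epsilon\in(0,1)$ and $a>0$ there is $\epsilon'\in(0,1)$ such that
$H_\mu(\epsilon')\le aH_\mu(\epsilon)+3$ for all $\mu$.
\end{lem}

\noindent\textbf{Proof:}
Take an optimal family for $H_\mu(\epsilon)$. Cover each box of width $h\ge2$ by
$2^d$ boxes of width $\lceil h/2\rceil\le2h/3$. Divide the boxes of width $1$
into two groups whose sizes differ by at most one. In this way the union is
covered by $2^d$ families, each of total width at most
$\frac23H_\mu(\epsilon)+1$. Hence
$H_\mu(2^{-d}\epsilon)\le\frac23H_\mu(\epsilon)+1$. Now iterate. \qed

\begin{lem}\label{L2}
Let $\bX$ be $m$-dependent, $p_{\bk,\bi}\le C_0/|\bk|$ and $\epsilon\in(0,1)$.
There are $a,C>0$, depending only on $\epsilon,d,m,C_0$, such that for every
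finitely supported probability measure $\mu$
$$
P\big(|\mu(I)-E\mu(I)|>5\epsilon\big)\le C\exp\{-aH_\mu(\epsilon)\}.
$$
\end{lem}

\noindent\textbf{Proof:}
Put $H=H_\mu(\epsilon)$. We start with a reduction in the spirit of Frostman's
lemma. As long as some box, of width $h$ say, has remaining mass greater than
$h/H$, delete its mass. The process stops because the support is finite. The
deleted mass is at most $1$, so the deleted boxes have total width less than $H$.
Hence the deleted mass is less than $\epsilon$. The remaining measure $\nu$
satisfies
\begin{equation}\label{fro}
\nu(Q(\bb,h))\le h/H\quad\text{for all }\bb,h,
\end{equation}
and it suffices to bound $P(|\nu(I)-E\nu(I)|>4\epsilon)$.

Let $R_\bb$ be the supremum of $\|\bc(\bk)-\bb\|$ over the pairs $\bi\le\bk$ with
$\bc(\bi)=\bb$ and $X_\bi>u_{\bk,\bi}$, and let $R_\bb=-1$ if there is no such
pair. For fixed $\bi$ these exceedance events are nested. Therefore
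$$P(R_\bb\ge r)\le2^{\|\bb\|}\,C_02^{-\|\bb\|-r}=C_02^{-r}.$$
Choose $K\ge1$ with $C_0\sum_{r\ge K}2^{-r}e^{(r+1)/2}(r+1)^d\le\epsilon$. Define
$I'_\bk$ like $I_\bk$, but using only those $\bi\le\bk$ with
$\|\bc(\bk)-\bc(\bi)\|<K$. If $I'_\bk\ne I_\bk$, then $\bk\in Q(\bb,R_\bb+1)$ for
some $\bb$ with $R_\bb\ge K$. Thus
$$
0\le\nu(I')-\nu(I)\le V:=\sum_\bb V_\bb,\qquad
V_\bb=\nu(Q(\bb,R_\bb+1))\,\ind\{R_\bb\ge K\}.
$$
Since $\sum_\bb\nu(Q(\bb,h))\le h^d$, we have
$\sum_\bb E[V_\bb e^{(R_\bb+1)/2}]\le\epsilon$. In particular $EV\le\epsilon$.

The $V_\bb$ are independent within each of the $L=(m+1)^d$ residue classes of
$\bb$ modulo $m+1$. Put $\lambda=H/(2L)$, so that
$L\lambda V_\bb\le(R_\bb+1)/2$ by (\ref{fro}). H\"older's inequality and
$e^x\le1+xe^x$ give
$$
Ee^{\lambda V}\le\prod_\bb\big(Ee^{L\lambda V_\bb}\big)^{1/L}\le e^{\lambda\epsilon}.
$$
So $P(V>2\epsilon)\le e^{-\epsilon H/(2L)}$. On $\{V\le2\epsilon\}$ the variable
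$\nu(I')-\nu(I)$ is within $2\epsilon$ of its mean.

Finally, $\nu(I')$ is the sum over cells $\bc$ of variables with values in
$[0,\nu(\bc)]$. They are independent within each of the $L'=(K+m)^d$ residue
classes modulo $K+m$, and $\sum_\bc\nu(\bc)^2\le1/H$ by (\ref{fro}). Hoeffding's
inequality in each class yields
$$P(|\nu(I')-E\nu(I')|>2\epsilon)\le2L'\exp(-8\epsilon^2H/L'^2).\qed$$

\noindent\textbf{Proof of Theorem \ref{T1}(a):}
Fix $\eta\in(0,1)$. We have $EA_N\to\gamma$. By Lemmas \ref{L1} and \ref{L2} and
condition $(C)$, $\sum_n\delta_nP(|A_n-\gamma|>\eta)<\infty$. Hence
\begin{equation}\label{ser}
\sum_n\delta_n\ind\{|A_n-\gamma|>\eta\}<\infty\quad a.s.
\end{equation}
Suppose that $|A_N-\gamma|>2\eta$, and let $N'$ be the least index with
$W_{N'}\ge(1-\eta)W_N$. By (\ref{slow}), all $n\in[N',N]$ contribute to
(\ref{ser}). Their total contribution is at least $(W_N-W_{N'-1})/W_N\ge\eta$.
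Since $N'\to\infty$ with $N$, this happens for only finitely many $N$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T1}(b):}
We may assume $p_{\bk,\bi}\ge c_0/|\bk|$ for all $\bi\le\bk$, with $0<c_0\le1$.
Put $C_1=\log(2^{4d+1}/c_0)$. By Lemma \ref{L1} there is $\epsilon$ such that
$\sum_N\delta_Ne^{-C_1H_N}=\infty$, where $H_N=H_{\mu_N}(\epsilon)$.

Choose $K\ge2$ with $w(\widehat D_N)\le\epsilon KW_N/2$ for all $N$. The sum of
$\delta_N$ over a range $K^n\le W_N<K^{n+1}$ is at most $1+\log K$. In each
nonempty range pick an index that minimizes $H_N$, and keep either the even or the
odd $n$. One of the two choices gives a sequence $N_j$ with
$$W_{N_j}\ge KW_{N_{j-1}},\qquad\sum_j\exp(-C_1H_{N_j})=\infty.$$
Take an optimal family of boxes for $H_{N_j}$. Let $S_j$ be the part of its union
that lies in $D_{N_j}\setminus\widehat D_{N_{j-1}}$, and discard the boxes that
miss $S_j$. Then $\mu_{N_j}(S_j)\ge\epsilon/2$, and no cell meets two of the sets
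$S_j$.

Let $\xi_{\bi,\be}$, $\be\in\{0,1,\dots\}^d$, be independent exponential
variables with rates $2^{-\|\be\|-d}$. These rates sum to $1$, so we may take
$U_\bi=1-\exp(-\inf_\be\xi_{\bi,\be})$. Note that $U_\bi\le\xi_{\bi,\be}$. In each
box $Q(\bb,h)$ of the $j$th family choose a cell $\bc$ that meets $S_j$, and
consider the event
$$
\min_{\bi:\ \bc(\bi)=\bb^-}\xi_{\bi,\,\bc-\bb^-}<c_02^{-\|\bb\|-dh}.
$$
It forces $I_\bk=0$ throughout the box. As $\|\bc-\bb^-\|\le dh$, its probability
is at least $1-\exp(-c_02^{-4dh})\ge e^{-C_1h}$. Let $E_j$ be the intersection of
these events over the family. They are decreasing in $\xi$, so the inequality of
Harris (1960) gives $P(E_j)\ge\exp(-C_1H_{N_j})$. The variable $\xi_{\bi,\be}$
enters $E_j$ only if the cell $\bc(\bi)+\be$ meets $S_j$. Hence the $E_j$ are
independent.

The event
$$F_j=\Big\{\sum_{\bk\notin S_j}\mu_{N_j}(\bk)I_\bk\le(1-\epsilon/4)e^{-\tau}\Big\}$$
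is also decreasing in $\xi$. The sum has mean at most
$(1-\epsilon/2)e^{-\tau}+o(1)$, so $P(F_j)\ge\epsilon/5$ for large $j$ by
Markov's inequality. Therefore $G_j=E_j\cap F_j$ satisfies
$P(G_j)\ge\epsilon P(E_j)/5$. It follows that $\sum P(G_j)=\infty$ and
$$P(G_j\cap G_l)\le P(E_j)P(E_l)\le(5/\epsilon)^2P(G_j)P(G_l)$$
for large $j\ne l$. By the lemma of Kochen and Stone (1964), infinitely many
$G_j$ occur with positive probability. In that case
\begin{equation}\label{gap}
\liminf A_N\le(1-\epsilon/4)e^{-\tau}.
\end{equation}
Each $U_\bi$ is smaller than $p_{\bk,\bi}$ for only finitely many $\bk$. So
(\ref{gap}) is a tail event, and it has probability one. We note for later use
that $\epsilon$ depends only on $c_0$, $d$, the weights and the regions. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{C1}:}
(a) Put $v_N=\max_{\bk\in D_N}|\bk|$. A box of width $h$ has at most $h^{d-1}$
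cells with a given value of $\|\bc\|$, and cells that meet $D_N$ have
$2^{\|\bc\|}\le v_N$. So the box contains at most $2v_Nh^{d-1}$ points of $D_N$.
As $d\ge2$, this gives $\epsilon W_N\le2v_NH_{\mu_N}(\epsilon)^{d-1}$. Hence
$H_{\mu_N}(\epsilon)\ge2\log\log W_N$ eventually. Now $(C)$ follows by comparing
$\sum\delta_N(\log W_N)^{-2}$ with $\int^\infty dx/(x\log^2x)$. The special case
follows from $\sharp\{\bk:|\bk|\le N\}\asymp N(\log N)^{d-1}$.

(b) If a cell $\bc$ meets a lower set $D$, then the cell $\bc^-$ lies in $D$. So
$\sharp\widehat D\le4^d\,\sharp D$, and (\ref{reg}) holds.

The number of cells that meet $D_N$ and have $\|\bc\|=\lfloor\log_2N\rfloor-t$ is
$\ll(t+\log a_N)^{d-1}$. Hence $W_N\ll N(\log a_N)^{d-1}$. Conversely, consider
the points with $N^{1/d}\le k_s\le a_NN^{1/d}$ for $s<d$ and $x/2<k_d\le x$,
where $x=N/(k_1\cdots k_{d-1})\ge1$. They belong to $D_N$, their number is
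$\gg N(\log a_N)^{d-1}$, and they lie in one box of width $O(\log a_N)$. Thus,
for some fixed $\epsilon_1>0$,
$$W_N\asymp N(\log a_N)^{d-1},\qquad H_{\mu_N}(\epsilon_1)\ll\log a_N .$$
Sufficiency now follows from (a).

Suppose that $\log a_n\ll\log\log n$ along a sequence of $n$. By Lemma \ref{L1}
and monotonicity, there is $\epsilon$ such that
$H_{\mu_N}(\epsilon)\le\frac12\log\log n+3$ for these $n$ and all
$N_0\le N\le n$. For a large fixed integer $K$ we have $W_{KN}\ge2W_N$, whence
$\sum_{N_0\le N\le n}\delta_N\gg\log n$. The corresponding partial sums in $(C)$
are therefore $\gg\sqrt{\log n}$, and Theorem \ref{T1}(b) applies. \qed

\medskip
For Theorem \ref{T2} a union bound over $N$ is useless, since $[2^j,2^{j+1})$
contains $2^j$ integers. The next lemma replaces their divisor distributions by a
much smaller family. For a probability measure $\pi$ on $\mathbb R$ let
$$
\conc(\pi)=\sup_y\pi([y,y+1)),\qquad
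\chi(\pi)=(\pi\otimes\pi)\{|y-y'|\le2\}\le5\conc(\pi).
$$

\begin{lem}\label{L3}
There is an absolute constant $C$ with the following property. Let $K\ge1$,
$\eta\in(0,1)$, $j\ge j_0(K)$ and $M=\lceil K\log j\log\log j\rceil$. Then there
is a family $\mathcal P_j$ of probability measures with
$$
\log\sharp\mathcal P_j\le C\log j\log\log j,\qquad
\chi(\pi)\le\frac{C}{\eta M}\quad(\pi\in\mathcal P_j),
$$
such that the following holds whenever $2^j\le N<2^{j+1}$ and
$\sigma_0(N)\ge M\Delta(N)$. There is a function $y$ on the divisors of $N$ with
$0\le\log_2a-y(a)\le2/M$. The law of $y(a)$, for a uniform divisor $a$, is a
finite mixture of probability measures in which members of $\mathcal P_j$ have
total weight at least $1-\eta$.
\end{lem}

\noindent\textbf{Proof:}
All implied constants are absolute once $j\ge j_0(K)$. Write
$N=\prod p^{\alpha_p}$ and $x_p=\log_2p\ge1$. The law $\pi_N$ of $\log_2a$ is the
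convolution of the uniform laws on $\{0,x_p,\dots,\alpha_px_p\}$, and
$\conc(\pi_N)\le1/M$. Each factor gives mass at most $1/2$ to any interval of
length $1/2$. By the Kolmogorov--Rogozin inequality (Rogozin (1961)),
\begin{equation}\label{KR}
\text{a convolution of $n$ of these factors has }\conc\ll n^{-1/2}.
\end{equation}
If $N=N'N''$ with coprime factors, then $\pi_N$ is a mixture of translates of
$\pi_{N'}$. Round the translations down to multiples of $1/M$; this leaves at
most $M(j+1)$ values. It therefore suffices to treat $\pi_{N'}$, for one such
$N'$, with rounding error at most $1/M$. Such a rounding at most doubles $\conc$.
Put $r=\lceil3\log M\rceil\ll\log\log j$.

\emph{Case 1: some such $N'$ has at most $r$ distinct prime factors and
$\conc(\pi_{N'})\le1/M$.} Round each $x_p$ down to a multiple of $1/(Mj)$. The
total error is at most $1/M$, because $\sum\alpha_p\le j$. The resulting law has
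$\chi\ll1/M$, and there are $j^{O(r)}$ possibilities for it.

\emph{Case 2: there is no such $N'$.} Then all $\alpha_p<M$. Call a set of prime
factors separated if $|\sum\varepsilon_px_p|\ge1$ for every nonzero choice of
$\varepsilon_p\in\{0,\pm1\}$ on it. (This is a version of the dissociated sets of
additive combinatorics; see Tao and Vu (2006).)

No $r$ prime factors are separated. To see this, suppose they are, and group the
possible exponents of each into pairs $\{0,1\},\{2,3\},\dots$. A uniform exponent
falls in a complete pair with probability at least $2/3$. Condition on the groups
in which the exponents fall. If $n$ of these are complete pairs, the sum is
uniform on $2^n$ points at mutual distance at least $1$. Hence
$\conc\le E2^{-n}\le(2/3)^r\le1/M$, which is Case 1.

If $N$ has at most $M^2$ distinct prime factors, let $N'=N$. Otherwise let $N'$
be the product of $M^2$ of the $p^{\alpha_p}$. By (\ref{KR}),
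$\conc(\pi_{N'})\ll1/M$ either way, and $\sum_{p\mid N'}\alpha_p\le M^3$. Round
each $x_p$ down to a multiple $\tilde x_p$ of $M^{-4}$. The total error is at
most $1/M$.

Let $S$ be a maximal separated set of prime factors of $N'$, so $\sharp S<r$. By
maximality, each $x_p$ with $p\mid N'$ is within $1$ of a
$\{0,\pm1\}$-combination of the $x_q$, $q\in S$. Consequently all sums
$\sum_{p\mid N'}\beta_p\tilde x_p$ with integers $0\le\beta_p\le\alpha_p$ lie in
$$
\Gamma=\Big\{n_0M^{-4}+\sum_{q\in S}n_q\tilde x_q:\
n_0,n_q\in\mathbb Z\cap[-2M^7,2M^7]\Big\}.
$$
There are $j^{O(r)}$ possible sets $\Gamma$, and each has $e^{O(r^2)}$ elements.

Put $R=\lceil M^{2/3}\rceil$. Write the rounded law as $\pi'*\pi''$, where $\pi'$
consists of $R$ of its factors, or of all of them if there are fewer. Let
$\hat\pi$ be the empirical measure of $R$ independent samples from $\pi''$. Then
$\pi'*\pi''=E(\pi'*\hat\pi)$, and this is the required mixture. Distinguishing
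different and equal sample indices, and using (\ref{KR}), we get
$$
E\chi(\pi'*\hat\pi)\le\chi(\pi'*\pi'')+\frac{\chi(\pi')}R
\ll\frac1M+R^{-3/2}\ll\frac1M .
$$
By Markov's inequality, $\chi(\pi'*\hat\pi)\le C/(\eta M)$ with probability at
least $1-\eta$. The measure $\pi'*\hat\pi$ is determined by $\Gamma$, at most
$2R$ elements of $\Gamma$, and at most $R$ exponents less than $M$. The logarithm
of the number of possibilities is $\ll r\log j+Rr^2\ll\log j\log\log j$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T2}(a):}
Fix $\eta\in(0,1)$ and $0<t_1<\tau<t_2$. Put
$$J_\bk(t)=\ind\{U_\bi\ge t/|\bk|\text{ for all }\bi\le\bk\},$$
so that $EJ_\bk(t)\to e^{-t}$ as $|\bk|\to\infty$. Let $K$ be large. Lemma
\ref{L3} applies to all large $N$ with $\Psi(N)\ge2K$. Round $\log_2N$ down to a
multiple $z$ of $1/M$, and for $y=y(a)$ define
$$
\bk'(y,z)=\big(\lceil2^y\rceil,\lceil2^{z-y-2/M}\rceil\big),\qquad
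\bk''(y,z)=\big(\lfloor2^{y+2/M}\rfloor,\lfloor2^{z-y+2/M}\rfloor\big).
$$
Then $\bk'\le(a,N/a)\le\bk''$, and both volumes are $N(1+O(1/M))$. So for large $N$
\begin{equation}\label{sand}
J_{\bk''}(t_2)\le\ind\{M_{(a,N/a)}\le u_N\}\le J_{\bk'}(t_1).
\end{equation}
Let $\mathcal M_j$ consist of the images of $\pi$ under $\bk'(\cdot,z)$ and
$\bk''(\cdot,z)$, for all pairs $(\pi,z)$, $\pi\in\mathcal P_j$, that occur for
some $N$. Then $\sharp\mathcal M_j\le2M\,\sharp\mathcal P_j$.

Let $\mu\in\mathcal M_j$ come from $\pi$, and put
$g_b=\mu\{2^b\le k_1<2^{b+1}\}$. Since $\log_2k_1\in[y,y+2/M]$, we have
$\sum g_b^2\le\chi(\pi)$. Boxes of total width $H$ meet at most $H$ of these
strips, so their mass is at most $(H\chi(\pi))^{1/2}$. Hence
$H_\mu(\eta)\ge\eta^3M/C$. By Lemma \ref{L2}, for each $t\le2t_2$,
$$
P\Big(\max_{\mu\in\mathcal M_j}|\mu(J(t))-E\mu(J(t))|>5\eta\Big)
\ll M\exp\{(C-cK)\log j\log\log j\},
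$$
where $c=c(\eta,t_2)>0$. This is summable in $j$ if $K>(C+1)/c$. Thus, for each
such $t$,
\begin{equation}\label{unif}
\limsup_{j\to\infty}\max_{\mu\in\mathcal M_j}|\mu(J(t))-e^{-t}|\le5\eta\quad a.s.
\end{equation}
Average (\ref{sand}) over $a$ and use the mixture of Lemma \ref{L3}. Almost
surely, for all large $N$ with $\Psi(N)\ge2K$,
$$e^{-t_2}-7\eta\le B_N\le e^{-t_1}+7\eta .$$
Now let $\eta\to0$ and $t_1,t_2\to\tau$ along a sequence. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T2}(b):}
We adapt the second moment argument by which Green (2005) finds subspaces in
random subsets of $\mathbb F_2^n$. Put $\xi_\bi=-\log(1-U_\bi)\ge U_\bi$. Call a
cell $\bc$ blocked if
$$\min_{\bi:\ \bc(\bi)=\bc^-}\xi_\bi<\frac\tau{32}\,2^{-\|\bc^-\|}.$$
The right side is less than $\tau/(2|\bk|)$ for $\bk$ in the cell $\bc$. So
$M_\bk>u_{|\bk|}$ throughout any blocked cell with $\|\bc\|$ large. Cells with no
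coordinate equal to $1$ are blocked independently, each with probability
$e^{-b}$, where $b=-\log(1-e^{-\tau/32})$.

For large $r$ put $J=\lceil\exp(4b2^r/r)\rceil$, and note that $4^r=J^{o(1)}$.
For an integer vector $x\in(J,2J]^r$ and $T\subset\{1,\dots,r\}$ let
$$\bc_T(x)=\Big(\sum_{s\in T}x_s,\ \sum_{s\notin T}x_s\Big).$$
Call $x$ proper if its $2^r$ subset sums are distinct. The proportion of improper
vectors is at most $3^r/J=o(1)$. Let $Z$ count the proper $x$ for which all cells
$\bc_T(x)$ are blocked. Then $EZ^2/(EZ)^2$ is the average of
$\exp(b\,\sharp\mathcal T)$ over proper pairs $x,x'$, where
$$\mathcal T=\{T:\ \bc_T(x')=\bc_{T'}(x)\text{ for some }T'\}.$$

The family $\mathcal T$ is closed under complements. If it is nonempty, its
indicator vectors therefore span a space of dimension $t\in[1,r]$. Some $t$
coordinates determine a vector of this space, so $\sharp\mathcal T\le2^t$. Since
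$2^t/t\le2^r/r$, we get $\exp(b\,\sharp\mathcal T)\le J^{t/4}$.

Given $x$, the proportion of $x'$ that give dimension $t$ is at most $(4^r/J)^t$.
Indeed, there are at most $4^{rt}$ choices of $t$ independent indicator vectors
and of the values of their subset sums, and each such linear system holds for a
proportion at most $J^{-t}$. Hence
$$\frac{EZ^2}{(EZ)^2}\le1+(1+o(1))\sum_{t\ge1}(4^rJ^{-3/4})^t\to1.$$
So $P(Z>0)\to1$, and almost surely $Z>0$ for infinitely many $r$.

Take such an $r$ and a vector $x$ counted by $Z$. As $r\ll\log\log J$, the prime
number theorem with its classical error term provides primes
$p_s\in[2^{x_s},2^{x_s+1/r})$. Let $N=p_1\cdots p_r$. The $2^r$ points $(a,N/a)$
lie in the cells $\bc_T(x)$, so $B_N=0$. The divisors lie in distinct dyadic
intervals, so $\Delta(N)\le3$. Finally $\log\log N\sim4b2^r/r$ and
$\log\log\log N\sim r\log2$. Thus $\Psi(N)\ge K(\tau):=1/(9b)$ for large $r$. \qed

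\section*{Appendix B: Proofs for Section 3}
\refstepcounter{section}

The errors given by the normal comparison lemma, applied to one average at a
time, need not be summable here. We compare all the averages at once, by Gaussian
interpolation applied to a smooth functional. This technique goes back to Slepian
(1962); for its use with smoothed maxima see Chatterjee (2005).

Let $\bY$ be an i.i.d.\ standard normal field, and put
$$I_\bk(x;t)=\ind\{\overline\Phi(x_\bi)\ge tp_{\bk,\bi}\text{ for all }\bi\le\bk\}.$$

\begin{lem}\label{L4}
Let $\bX$ satisfy $(G)$, let $|\bk|^{-3}\le p_{\bk,\bi}\le C_0/|\bk|$, and let
$0<t<t'$. Let $\nu_q$, $q\ge1$, be finitely supported probability measures, and
let $n_q$ be the least value of $|\bk|$ on the support of $\nu_q$. Assume that
for every $\theta>0$
\begin{equation}\label{sparse}
\log q\le(\log n_q)^\theta\quad\text{for all large }q.
\end{equation}
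Then there are functions $f_\bk$ with
$I_\bk(\cdot\,;t')\le f_\bk\le I_\bk(\cdot\,;t)$ such that
$\limsup_q\nu_q(f(\bX))$ and $\limsup_q\nu_q(f(\bY))$ have the same law, and
likewise for $\liminf$.
\end{lem}

\noindent\textbf{Proof:}
\emph{Smoothing.} Fix an integer $\kappa>4d/\epsilon_0$ and put
$$
z_{\bk,\bi}=\frac{\big(\log(t'p_{\bk,\bi}/\overline\Phi(x_\bi))\big)_+}{\log(t'/t)},
\qquad f_\bk=\Big(1-\sum_{\bi\le\bk}z_{\bk,\bi}^\kappa\Big)_+^3 .
$$
This is a $C^2$ function with bounded derivatives, and it lies between the two
indicators. Call $\bi$ active for $\bk$ if $z_{\bk,\bi}>0$, and let $S_\bk$ be
the number of active sites. Where $f_\bk>0$ we have
$\overline\Phi(x_\bi)\ge t|\bk|^{-3}$, so
$\Phi'(x_\bi)/\overline\Phi(x_\bi)\ll\sqrt{\log|\bk|}$. There H\"older's
inequality also gives $\sum_\bi z_{\bk,\bi}^{\kappa-1}\le S_\bk^{1/\kappa}$.
Hence, for large $|\bk|$,
\begin{equation}\label{der}
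\sum_\bi|\partial_\bi f_\bk|\ll S_\bk^{1/\kappa}\sqrt{\log|\bk|},\qquad
\sum_{\bi\ne\bj}|\partial_\bi\partial_\bj f_\bk|\ll S_\bk^{2/\kappa}\log|\bk|,
\end{equation}
and only active sites contribute to these sums. Since $n_q\to\infty$, we consider
from now on only $\bk,\bl$ of volume larger than a fixed large constant.

\emph{Active sites.} We evaluate everything at
$\bX^v=\sqrt v\,\bX+\sqrt{1-v}\,\bY$. All bounds are uniform in $v\in[0,1]$. Let
$T_s=\max\{S_\bk:\log_2|\bk|\le2^s\}$. For $\bk$ in a cell $\bc$, the active
sites lie in a fixed set of at most $2^{\|\bc\|+d}$ points and satisfy
$\overline\Phi(x_\bi)<t'C_02^{-\|\bc\|}$. The number of such sites has bounded
mean. Summing over cells,
\begin{equation}\label{Ts}
ET_s\ll2^{ds}.
\end{equation}
Let $\varrho_s$ be the largest $|r_{\bi,\bj}|$, $\bi\ne\bj$, such that $\bi$ is
active for some $\bk$ and $\bj$ for some $\bl$ with
$2^{s-1}<\log_2\max(|\bk|,|\bl|)\le2^s$. Put $\varrho_s=0$ if there is no such
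pair. We claim that
\begin{equation}\label{rho}
E\varrho_s^2\ll2^{-2(1+\epsilon_0)s}.
\end{equation}
By symmetry let $|\bk|\le|\bl|$, and round these volumes up to powers of two
$n\le n'$. Then $|\bi|\le n$, $|\bj|\le n'$, $X^v_\bi>a$ and $X^v_\bj>a'$, where
$a,a'>0$ are defined by $\overline\Phi(a)=2t'C_0/n$ and
$\overline\Phi(a')=2t'C_0/n'$. The variable $(X^v_\bi)^2+(X^v_\bj)^2$ is at most
$1+|r_{\bi,\bj}|$ times a $\chi^2_2$ variable. Therefore
$$
P(X^v_\bi>a,X^v_\bj>a')\le\exp\Big(-\frac{a^2+a'^2}{2(1+|r_{\bi,\bj}|)}\Big)
\ll(nn')^{-1/(1+|r_{\bi,\bj}|)}\log n'.
$$
Sum this over the pairs with $|r_{\bi,\bj}|>(\log n')^{-1-\epsilon_0}$. There are
$\ll n(\log n)^{d-1}$ sites $\bi$. By $(G)$, each has $\ll n'^{1-\epsilon_0}$
partners $\bj$, and all but $O(1)$ of them have $|r_{\bi,\bj}|\le\epsilon_0/4$.
With $\delta=\sup_{\bi\ne\bj}|r_{\bi,\bj}|$, the sum is
$$
\ll(\log n')^d\big(n'^{-(1-\delta)/(1+\delta)}+n'^{-\epsilon_0/2}\big).
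$$
There are at most $4^s$ pairs $(n,n')$, and $\log_2n'>2^{s-1}$. So
$\varrho_s\ll2^{-(1+\epsilon_0)s}$ outside an event of probability
$\ll\exp(-c2^s)$. This proves (\ref{rho}).

\emph{Interpolation.} Fix a sign $\pm$, a real number $y$ and integers
$q_0\le q_1$. Put $\lambda_q=(\log q)^2$ and
$$
Z=\sum_{q=q_0}^{q_1}\exp\{\lambda_q(\pm\nu_q(f)-y)\},\qquad F=e^{-Z}.
$$
By (\ref{sparse}), $\Lambda_s:=1+\max\{\lambda_q:\log_2n_q\le2^s\}=2^{o(s)}$.
Denote by $F_\bk$ and $F_{\bk\bl}$ the derivatives of $F$ with respect to the
variables $f_\bk$. Each $\nu_q$ has total mass one. So, summing over indices with
$\log_2|\bk|,\log_2|\bl|\le2^s$,
$$
\sum|F_\bk|\le\Lambda_sZe^{-Z}\le\Lambda_s,\qquad
\sum|F_{\bk\bl}|\le\Lambda_s^2(Z+Z^2)e^{-Z}\le\Lambda_s^2.
$$
Both fields have unit variances, so the Gaussian interpolation formula reads
$$
EF(\bX)-EF(\bY)=\frac12\int_0^1\sum_{\bi\ne\bj}r_{\bi,\bj}\,
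E\,\partial_\bi\partial_\bj F(\bX^v)\,dv,
$$
where
$\partial_\bi\partial_\bj F=\sum_{\bk,\bl}F_{\bk\bl}\,\partial_\bi f_\bk\,
\partial_\bj f_\bl+\sum_\bk F_\bk\,\partial_\bi\partial_\bj f_\bk$.
Group the terms by the $s$ for which
$2^{s-1}<\log_2\max(|\bk|,|\bl|)\le2^s$, taking $\bl=\bk$ in the second sum. Only
$s\ge s_0$ occur, where $s_0\to\infty$ with $q_0$. By (\ref{der})--(\ref{rho})
and H\"older's inequality,
$$
|EF(\bX)-EF(\bY)|\ll\sum_{s\ge s_0}\Lambda_s^2\,2^s\sup_vE\big[T_s^{2/\kappa}\varrho_s\big]
\ll\sum_{s\ge s_0}\Lambda_s^2\,2^{-\epsilon_0s/2}.
$$
This tends to $0$ as $q_0\to\infty$, uniformly in $q_1$.

Let $q_1\to\infty$ and then $q_0\to\infty$. Then $F$ tends to the indicator of
the event that $\sum_q\exp\{\lambda_q(\pm\nu_q(f)-y)\}$ converges. This event
therefore has the same probability for $\bX$ and for $\bY$. With
$L=\limsup_q(\pm\nu_q(f))$, it contains $\{L<y\}$ and is contained in
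$\{L\le y\}$. As $y$ is arbitrary, $L(\bX)$ and $L(\bY)$ have the same law. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{T3}:}
(a) Replace $p_{\bk,\bi}$ by $\max(p_{\bk,\bi},|\bk|^{-3})$. This preserves the
assumptions on the levels. Since $\sum_\bk|\bk|^{-2}<\infty$, it almost surely
changes only finitely many $I_\bk$.

Let $N_1<N_2<\cdots$ be the first indices of the nonempty ranges
$e^{\sqrt n}\le W_N<e^{\sqrt{n+1}}$, $n\ge1$. By (\ref{slow}), passing to this
subsequence does not change the upper or lower limit of the averages of any array
with values in $[0,1]$. Because the weights grow at most polynomially,
$\mu_N\{|\bk|\le W_N^c\}\to0$ for a small $c>0$. For large $q$, let $\nu_q$ be
$\mu_{N_q}$ conditioned on $|\bk|>W_{N_q}^c$. The upper and lower limits are
again unchanged. Moreover $\log n_q\ge c\sqrt q$, so (\ref{sparse}) holds.

Suppose that $(C)$ holds. Theorem \ref{T1}(a) gives
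$\nu_q(I(\bY;t))\to e^{-t\tau}$ a.s.\ for each $t>0$. Apply Lemma \ref{L4} to the
pairs $t<1$ and $1<t'$. We obtain, almost surely,
$$e^{-t'\tau}\le\liminf A_N\le\limsup A_N\le e^{-t\tau}.$$
Now let $t,t'\to1$.

Suppose that (\ref{reg}) holds and $(C)$ fails. By (\ref{gap}), there is one
$\epsilon>0$ such that $\liminf\nu_q(I(\bY;t))\le(1-\epsilon/4)e^{-t\tau}$ a.s.\
for each $t\in[1/2,1)$. Lemma \ref{L4} with $t'=1$ gives the same bound for
$\liminf A_N$. Let $t\to1$. The statement about Corollary \ref{C1} follows,
since its proof only concerns $(C)$ and (\ref{reg}).

(b) In the proof of Theorem \ref{T2}(a), take $U_\bi=\overline\Phi(X_\bi)$.
Independence was used there only for (\ref{unif}). List the members of the
families $\mathcal M_j$ as $\nu_1,\nu_2,\dots$ in order of increasing $j$. If
$\nu_q\in\mathcal M_j$, then $\log q\ll\log j\log\log j$ and $\log n_q\asymp j$,
so (\ref{sparse}) holds. For $\bY$, relation (\ref{unif}) is valid for each
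$t\le2t_2$. Apply Lemma \ref{L4} with $p_{\bk,\bi}=1/|\bk|$, comparing $t_1$ and
$t_2$ with nearby values on either side as in (a). This gives (\ref{unif}) for
$\bX$ at $t_1$ and $t_2$. The rest of the proof is unchanged. \qed

\end{document}
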